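\documentclass[a4paper]{article}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Estimation of the invariant density for diffusions observed at mixed frequencies: how often each component has to be sampled}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pointwise estimation of the invariant density of an ergodic, uniformly elliptic diffusion in dimension $d\ge2$, with unknown bounded Lipschitz coefficients, when each component is observed on $[0,T]$ with its own step $\Delta_l\in[0,1]$. The density has anisotropic H\"older smoothness $\beta_1\le\dots\le\beta_d$. For $\beta_1\ge3$ and mild conditions on the constants of the model, we find the minimax rate for nested grids whose distinct positive steps differ by at least a power of $T$. Besides the continuous-time rate and the i.i.d.\ rate there is a third regime, governed by $\Delta_l^2/T$. This settles the scheme of Amorino and Gloter in which the two roughest components are observed continuously. When $\beta_2<\beta_3$, the critical step for the other components is polynomially larger than the one obtained by synchronising the data, and polynomially smaller than the one suggested by their variance bound. We then allow arbitrary deterministic observation times and find, up to logarithms, how many observations of each component are needed. Geometrically spreading times achieve this number, while equidistant times can need polynomially more. The upper bounds hold for every smoothness, and the lower bounds do not require the grids to be nested.

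\medskip\noindent
Invariant density, ergodic diffusion, mixed frequency data, asynchronous observations, minimax lower bound, anisotropic smoothness, sampling design.
\end{abstract}

\section{Introduction}

This paper is about the estimation of the invariant density $\pi$ of the $d$-dimensional diffusion
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^tb(X_s)\,ds+\int_0^ta(X_s)\,dW_s,\qquad t\in[0,T],
\end{equation}
$d\ge2$, when its components are recorded at different frequencies. The component $X^l$ is observed at the multiples of a step $\Delta_l$, where $\Delta_l=0$ stands for a continuous record. Both coefficients are unknown, and $\pi$ has H\"older smoothness $\beta_l$ in the $l$-th direction, with $\beta_1\le\dots\le\beta_d$. Such data are common in economics, where market prices are modelled jointly with indicators that are published much less often. See Chambers \cite{Cha} for parametric continuous-time models.

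For a continuous record of all the components, kernel estimators of $\pi$ were studied by Dalalyan and Reiss \cite{DR} and by Strauch \cite{Str}. Amorino and Gloter \cite{AGc} found the pointwise minimax rate $v^c_T$ over anisotropic classes. We recall it in Section \ref{s:cont}, together with the associated bandwidths $h_1^*\le\dots\le h_d^*$. In \cite{AG} the same authors treated discrete data. With $n$ synchronous observations, the rate $v_T^c$ is preserved if the step is at most of order $h_1^*h_2^*$, up to a logarithm. For larger steps the kernel estimator has the rate of $n$ independent observations. That rate was shown to be optimal for $d=1$ and smoothness at least $3$ in \cite{AGm}, where higher dimensions are left open. Maillet and Szymanski \cite{MS} deal with noisy synchronous data.

Our starting point is Proposition 6 of \cite{AG}. There $d\ge3$, the components $X^1,X^2$ are observed continuously, and the others with a step $\Delta$. Suppose that $\beta_2<\beta_3$. The kernel estimator which uses the last available value of each component then has the continuous-time variance as soon as
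\begin{equation}\label{eq:AGvar}
\Delta\le\tfrac12(h_3^*\cdots h_d^*)^{\frac2{d-2}}.
\end{equation}
However, the bound on its bias requires $\Delta\lesssim v_T^c$, which for smooth densities is worse than the condition for synchronous data. Amorino and Gloter therefore suggest synchronising, that is, discarding $X^1$ and $X^2$ between the observation times of the other components. It is thus unclear whether the fine records are of any use, and whether a better estimator could reach \eqref{eq:AGvar}.

We answer both questions for $\beta_1\ge3$, when the slow components share one equidistant grid. The rate $v_T^c$ can be attained if and only if
\begin{equation}\label{eq:thr}
\Delta\lesssim h_3^*\sqrt{h_1^*h_2^*\log T}.
\end{equation}
So synchronising loses a power of $T$, and no estimator reaches \eqref{eq:AGvar}. More generally, put $\nu=2+\sum_l1/\beta_l$. We prove that the minimax mean squared error is of order
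\begin{equation}\label{eq:rate}
v_T=v_T^c\vee\max_{1\le l\le d}v_{T,l},\qquad
v_{T,l}=\min\Big\{\Big(\frac{\Delta_l}T\Big)^{\frac2\nu},\ \Big(\frac{\Delta_l^2}T\Big)^{\frac2{\nu+2/\beta_l}}\Big\}.
\end{equation}
The first term in the minimum is the rate for $T/\Delta_l$ independent observations. The second one is new. The upper bound holds for all $\beta$, for nested grids whose distinct positive steps differ by at least a fixed power of $T$. For general nested grids we lose a factor $T^{o(1)}$. The lower bound holds for arbitrary steps in $[0,1]$. Like all our lower bounds, it requires $\beta_1\ge3$ and mild conditions on the constants of the model (Assumption A3).

We then let the observation times be arbitrary and deterministic. Up to logarithms, $T/(h_l^*)^2$ observations of $X^l$, $l\ge2$, are necessary and sufficient for the rate $v_T^c$. For $d=3$ the average step is then that of \eqref{eq:AGvar}, but the times cannot be equidistant. For instance, let $\beta=(3,3,6)$. Up to logarithms, the number of observations of $X^3$ required for the rate $v^c_T$ is as follows.
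\begin{center}
\begin{tabular}{ll}
bound of \cite{AG} for the estimator using the last available values & $T^{25/13}$\\
synchronised data & $T^{17/13}$\\
equidistant times, best estimator (Theorems \ref{th:up} and \ref{th:low}) & $T^{16/13}$\\
best deterministic times, best estimator (Theorem \ref{th:design}) & $T^{15/13}$
\end{tabular}
\end{center}

Our estimator rests on the fact that the mean of a product of lagged observations is a smooth function of the lag, away from zero. This is the classical analyticity of the semigroup, which holds for Lipschitz coefficients. We therefore increase the asynchronicity on purpose. At a lag of many steps, a slow component can be interpolated in time with almost no bias. The effect of the lag is then estimated from the instants common to the fast and the slow components. One step uses Richardson extrapolation, which is applied in \cite{MS} to a different bias and under smoothness assumptions on the drift. The estimator for irregular times adapts the multilevel Monte Carlo method of Heinrich \cite{Hei} and Giles \cite{Gil}.

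The idea of perturbing the diffusion coefficient in order to see the sampling step in a lower bound comes from \cite{AGm}, where the proof uses Malliavin calculus and local times. We produce the perturbation by a change of variable in one coordinate. It leaves the paths of all the other components unchanged, and the likelihood ratio is explicit in any dimension.

The paper is organised as follows. Section \ref{s:model} contains the assumptions, and Section \ref{s:cont} recalls the continuous case. The results for equidistant grids are in Section \ref{s:mixed} and those for irregular times in Section \ref{s:irr}. They are proved in Sections \ref{s:proofs} and \ref{s:proofirr}. Three technical lemmas are proved in the appendix.

\section{Model Assumptions}\label{s:model}

We work in the model of \cite{AG}. In \eqref{eq:model}, $W$ is a $d$-dimensional Brownian motion. We write $|\cdot|$ for the Euclidean and the operator norm, and $\N=\{0,1,\dots\}$. All the constants in A1 and A2 are positive.

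\medskip\noindent
\textbf{A1}: \textit{The coefficients are $\mathcal C^1$, with $|a|\le a_0$, $|b|\le b_0$, $|\partial_ia|\le a_1$ and $|\partial_ib|\le b_1$ for all $i$, and $aa^T\ge a_{\min}^2I$.}

\medskip\noindent
\textbf{A2}: \textit{$\langle y,b(y)\rangle\le-\tilde C|y|$ whenever $|y|\ge\tilde\rho$.}

\medskip
There is then a unique invariant law, with density $\pi=\pi_{(a,b)}$. The process $X$ is always stationary, and we may index it by $\R$.

\begin{definition}
Let $0<\beta_1\le\dots\le\beta_d$ and $\mathcal L\in(0,\infty)^d$, and let $m_i$ be the largest integer strictly below $\beta_i$. The class $\mathcal H_d(\beta,\mathcal L)$ consists of the functions $g$ on $\R^d$ such that, for all $i$, all $0\le k\le m_i$ and all $t\in\R$,
\[
\|\partial_i^kg\|_\infty\le\mathcal L_i,\qquad
\|\partial_i^{m_i}g(\cdot+te_i)-\partial_i^{m_i}g\|_\infty\le\mathcal L_i|t|^{\beta_i-m_i}.
\]
We denote by $\Sigma$ the set of pairs $(a,b)$ which satisfy A1 and A2 and for which $\pi_{(a,b)}\in\mathcal H_d(\beta,\mathcal L)$.
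\end{definition}

The point $x\in\R^d$ is fixed. The minimax risk of an observation scheme is
\[
\mathcal R=\inf_{\tilde\pi}\sup_{(a,b)\in\Sigma}\E\big[|\tilde\pi-\pi_{(a,b)}(x)|^2\big],
\]
where $\tilde\pi$ ranges over the measurable functions of the data. The next assumption is used only for the lower bounds.

\medskip\noindent
\textbf{A3}: \textit{$\beta_1\ge3$, $a_{\min}<a_0$, $\tilde C\le\tilde C_0$ and $\tilde\rho\ge\tilde\rho_0$. Here $\tilde C_0,\tilde\rho_0>0$ depend on $x$ and on the other parameters of $\Sigma$, and are given in Section \ref{s:prooflow}.}

\medskip
Some restriction on $(\tilde C,\tilde\rho)$ is unavoidable, since otherwise $\Sigma$ can be empty. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $d$, $x$, the parameters of $\Sigma$, the kernel, and the number $\eta$ introduced below.

Let $P_t$ be the semigroup of $X$, $p_t$ its transition density, and $\Gamma_t$ the density of $\mathcal N(0,tI)$. We use two known estimates, both uniform over $\Sigma$. For some $c_0,\rho>0$,
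\begin{gather}
p_t(y,z)+t|\partial_tp_t(y,z)|\le C\,\Gamma_{c_0t}(z-y),\qquad0<t\le5,\label{eq:gauss}\\
\|P_tg-\pi(g)\|_{L^1(\pi)}\le Ce^{-\rho t}\|g\|_\infty,\qquad t\ge0.\label{eq:mix}
\end{gather}
For \eqref{eq:gauss} see \cite[Chapter IV, \S13]{LSU}, or \cite[Theorem 1.2]{MPZ} together with the backward equation. It implies $p_t\le C$ for all $t\ge1$. The bound \eqref{eq:mix} is the one used in \cite{AGc,AG}. It also follows from Harris' theorem \cite{HM}, with the Lyapunov function $\exp(c\sqrt{1+|y|^2})$ and the Gaussian lower bound on $p_1$ in \cite{MPZ}.

\section{Continuous observations}\label{s:cont}

It is convenient to index all quantities by a target accuracy $\eps\in(0,1]$. We set
\begin{equation}\label{eq:not}
h_l=\eps^{1/\beta_l},\qquad V=\prod_{l=1}^dh_l,\qquad N=\frac1{\eps^2V}=\eps^{-\nu},\qquad
\tau=h_1h_2\Big(1+\log\frac{h_3}{h_2}\Big),
\end{equation}
with $h_3:=1$ if $d=2$. Note that $V\le h_1h_2\le\tau\le1$. The number $N$ is the size of an i.i.d.\ sample that gives accuracy $\eps$.

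Let $K$ be a Lipschitz function supported in $[-1,1]$, with $\int K=1$ and $\int y^kK(y)dy=0$ for the integers $1\le k\le\beta_d$. Put $f_l(y)=h_l^{-1}K((x_l-y)/h_l)$. The usual bound on the bias of a product kernel gives
\begin{equation}\label{eq:kbias}
\Big|\E\prod_{l=1}^df_l(X_0^l)-\pi(x)\Big|\le C\sum_{l=1}^dh_l^{\beta_l}\le C\eps.
\end{equation}

A continuous record on $[0,T]$ is worth about $T/\tau$ independent observations. Let $\eps^*$ be the solution of $N\tau=T$, and let $h_l^*$ and $\tau^*$ be the corresponding values in \eqref{eq:not}. Define $\bar\beta_3$ by $(d-2)/\bar\beta_3=\sum_{l\ge3}1/\beta_l$. Then
\[
v_T^c:=(\eps^*)^2\asymp
\begin{cases}
\log T/T&\text{if }d=2,\\
(\log T/T)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}}&\text{if }d\ge3,\ \beta_2<\beta_3,\\
(1/T)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}}&\text{if }d\ge3,\ \beta_2=\beta_3,
\end{cases}
\]
which is the minimax rate of \cite{AGc}.

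\section{Discrete observations, mixed frequency framework}\label{s:mixed}

In this section $X^l$ is observed on $\Delta_l\N\cap[0,T]$ if $0<\Delta_l\le1$, and on $[0,T]$ if $\Delta_l=0$. For the upper bound we fix $\eta>0$ and assume the following.

\medskip\noindent
\textbf{A4 (Nested grids)}: \textit{If $0<\Delta_j<\Delta_l$, then $\Delta_l/\Delta_j$ is an integer and is at least $T^\eta$.}

\medskip
This holds automatically when some components are observed continuously and the others share one step, whatever its value.

\subsection{Construction of the estimator}\label{s:est}

Define the effective step
\[
D=\tau\vee\max_{1\le l\le d}\Delta_l\Big(1\wedge\frac{\Delta_l}{h_l^2}\Big).
\]
The product $ND$ is a continuous, strictly decreasing function of $\eps$. It tends to infinity at $0$ and equals $1$ at $\eps=1$. We choose $\eps$ as the solution of $ND=T$. Since $ND\le T$ holds exactly when $\eps^2\ge v_T$, and since $V\le D\le1$, we have
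\begin{equation}\label{eq:eps}
\eps^2=v_T=\frac D{TV},\qquad T^{-1/2}\le\eps\le T^{-1/\nu}.
\end{equation}

We call the index $l$ \emph{slow} if $\Delta_l>D$. By the definition of $D$, a slow index satisfies
\begin{equation}\label{eq:slow}
\tau<\Delta_l<h_l^2,\qquad\Delta_l^2\le Dh_l^2.
\end{equation}
As $h_1^2\le\tau$, this forces $\beta_l>\beta_1$, and then $\tau/h_l^2\le\eps^{1/\beta_1-1/\beta_l}(1+\log(1/h_2))$. By \eqref{eq:eps} we can therefore fix $\gamma>0$, depending only on $\beta$ and $\eta$, such that $J=\lceil T^\gamma\rceil$ and $m=\lceil\nu/\gamma\rceil$ satisfy, for large $T$,
\begin{equation}\label{eq:J}
4m\le J,\qquad J^2\le T^\eta,\qquad3Jh_d^2\le1,\qquad(3J)^{d+4}\tau\le h_l^2\ \text{ for all slow }l.
\end{equation}

Let $\delta_1<\dots<\delta_q$ be the distinct steps of the slow indices, with $q\ge0$. Let $I_j=\{l:\Delta_l=\delta_j\}$ for $j\ge1$, and let $I_0$ be the set of indices which are not slow. Put $\delta_0=\max_{l\in I_0}\Delta_l$ if this number is positive. Otherwise put $\delta_0=\delta_1/\lceil T^\eta/\tau\rceil$, or $\delta_0=\tau$ when $q=0$. By A4, the components in $I_0\cup\dots\cup I_j$ are all observed on $\delta_j\N$, and
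\begin{equation}\label{eq:sep}
\delta_0\le D,\qquad J^2\delta_{j-1}\le\delta_j\quad(1\le j\le q).
\end{equation}

Set $g_j(t)=\prod_{l\in I_j}f_l(X_t^l)$ and $G_j=g_0\cdots g_j$. Let $L_0,\dots,L_{m-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,m-1$. For $j\ge1$ we interpolate the observed values of $g_j$ at the shifted time $s+J\delta_j$:
\[
\hat g_j(s)=\sum_{i=0}^{m-1}L_i\Big(\frac s{\delta_j}-\Big\lfloor\frac s{\delta_j}\Big\rfloor\Big)\,
g_j\Big(\big(\lfloor s/\delta_j\rfloor+J+i\big)\delta_j\Big).
\]
We write $\hat G_j=\hat g_{j+1}\cdots\hat g_q$, with $\hat G_q=1$. We also need a local average of the faster components:
\[
\bar G_{j-1}(s)=\frac1{M_j}\sum_{k=1}^{M_j}\sum_{i=1}^m(-1)^{i-1}\binom mi\,G_{j-1}(s-ik\delta_{j-1}),
\qquad M_j=\Big\lfloor\frac{\delta_j}{J\delta_{j-1}}\Big\rfloor.
\]
Let $\mathcal A_j$ denote the average over $s\in\delta_j\N\cap[1,T-1]$. The estimator is
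\begin{equation}\label{eq:est}
\hat\pi_T(x)=A_0+\sum_{j=1}^q(A_j+B_j),
\end{equation}
where
\begin{align*}
A_0&=\mathcal A_0\big[g_0(s)\,\hat G_0(s)\big],\\
A_j&=\mathcal A_j\big[G_{j-1}(s)\,\big(g_j(s)-g_j(s+\delta_j)\big)\,\hat G_j(s)\big],\\
B_j&=\mathcal A_j\big[\bar G_{j-1}(s)\,\big(g_j(s+\delta_j)-g_j(s+J\delta_j)\big)\,\hat G_j(s)\big].
\end{align*}
It involves only observed values. The term $A_0$ runs over the finest grid, with every slow group shifted by $J$ of its own steps. The sum $A_j+B_j$ corrects for the shift of the $j$-th group. Splitting the correction in two avoids a factor $J$ in the variance.

\subsection{Main results, mixed frequency framework}

In the statements below, $T_0$ and $\eps_0$ depend on the same quantities as $c$ and $C$. In particular they do not depend on the steps.

\begin{proposition}\label{p:var}
Under A4, for $T\ge T_0$ and $(a,b)\in\Sigma$, we have $\Var(\hat\pi_T(x))\le CD/(TV)$.
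\end{proposition}

The asynchronicity adds nothing to the order of the bias, in contrast with Proposition 5 of \cite{AG}.

\begin{proposition}\label{p:bias}
Under A4, for $T\ge T_0$ and $(a,b)\in\Sigma$, we have $|\E[\hat\pi_T(x)]-\pi(x)|\le C\eps$.
\end{proposition}

\begin{theorem}[Upper bound]\label{th:up}
Let $d\ge2$ and $0<\beta_1\le\dots\le\beta_d$, and suppose that A4 holds. With $v_T$ as in \eqref{eq:rate}, for $T\ge T_0$,
\[
\sup_{(a,b)\in\Sigma}\E\big[|\hat\pi_T(x)-\pi(x)|^2\big]\le Cv_T.
\]
\end{theorem}

Our lower bounds come from the next proposition, which allows irregular times.

\begin{proposition}\label{p:low}
Suppose that A3 holds, and let $0<\eps\le\eps_0$ be arbitrary. Then $\mathcal R\ge c\eps^2$ in each of the following situations.
\begin{enumerate}
\item The whole path is observed on $[0,T]$, and $T\le N\tau$.
\item For some $l$ and some $\delta\ge0$, the component $X^l$ is observed at $n$ deterministic times which are at least $\delta$ apart, with
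\[
n\le2N\Big(1\wedge\frac{\delta\vee h_1h_2}{h_l^2}\Big).
\]
All the other components may be observed continuously on $[0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Lower bound]\label{th:low}
Let $d\ge2$ and suppose that A3 holds. For $T\ge T_0$ and all steps $\Delta_1,\dots,\Delta_d\in[0,1]$, we have $\mathcal R\ge cv_T$. If A4 also holds, then $\mathcal R\asymp v_T$.
\end{theorem}

\begin{corollary}\label{c:thr}
Suppose that A3 and A4 hold, with steps depending on $T$. Then $\mathcal R=O(v_T^c)$ if and only if $\Delta_l=O(\tau^*\vee h_l^*\sqrt{\tau^*})$ for every $l$.
\end{corollary}

Consider the scheme $\Delta_1=\Delta_2=0$, $\Delta_3=\dots=\Delta_d=\Delta$. Then $v_T=v_T^c\vee v_{T,3}$, and for $\beta_2<\beta_3$ the corollary gives \eqref{eq:thr}. All three regimes occur. For $\beta=(3,3,6)$ and $\Delta=T^{-\alpha}$,
\[
\mathcal R\asymp
\begin{cases}
T^{-\frac{12}{17}(1+\alpha)}&\text{if }0\le\alpha\le\frac2{15},\\
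T^{-\frac{12}{19}(1+2\alpha)}&\text{if }\frac2{15}\le\alpha<\frac3{13},\\
(\log T/T)^{\frac{12}{13}}&\text{if }\alpha\ge\frac3{13}.
\end{cases}
\]
In the first regime the continuous records do not improve the rate. Synchronised data stay in that regime for all $\alpha<4/13$.

Unlike Proposition 6 of \cite{AG}, the theorems do not require the finely observed components to be the rough ones. If all the steps equal $\Delta$, then $D=\tau\vee\Delta$ because $h_1^2\le\tau$, and so $v_T=v_T^c\vee(\Delta/T)^{2/\nu}$. As a special case, Theorem \ref{th:low} thus shows that under A3 the intermediate rate of \cite{AG} is optimal for every $d\ge2$.

Finally, suppose that the ratios of the positive steps are integers but are not separated. Group the steps into clusters in which successive ratios are below $T^\eta$, and subsample each component at the largest step of its cluster. Then A4 holds, and each step has grown by a factor at most $T^{d\eta}$. Hence $\mathcal R\le CT^{2d\eta}v_T$ for every $\eta>0$, with $C$ depending on $\eta$. We prove no upper bound for grids that are not nested. Our lower bounds do not cover $\beta_1<3$, nor a known diffusion coefficient.

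\section{Main results, irregular sampling}\label{s:irr}

Now $X^l$ is observed on an arbitrary deterministic subset of $[0,T]$ with $n_l$ points. We ask how large $T$ and the $n_l$ must be for a given accuracy $\eps$. With the notation \eqref{eq:not}, let
\[
n_l(\eps)=N\Big(1\wedge\frac{h_1h_2}{h_l^2}\Big).
\]

\begin{theorem}\label{th:design}
Let $d\ge2$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item Suppose that A3 holds. If $T\le N\tau$, or if $n_l\le n_l(\eps)$ for some $l$, then $\mathcal R\ge c\eps^2$.
\item For every $\beta$ there is a design in $[0,2N\tau]$, depending only on $\beta$ and $\eps$, such that $n_l\le Cn_l(\eps)\log^4(1/\eps)$ for all $l$ and $\mathcal R\le C\eps^2$.
\end{enumerate}
\end{theorem}

In the design of the second point, each component is first observed with step $\tau$. After an initial period, which is shorter for the smoother components, its step doubles whenever the elapsed time doubles.

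For $\eps\asymp\eps^*$ and $l\ge2$, the number $n_l(\eps)$ equals $T/(h_l^*)^2$ up to a logarithm. By Theorem \ref{th:low}, equidistant times require $T/(h_l^*\sqrt{h_1^*h_2^*})$ observations, again up to a logarithm. The ratio is a positive power of $T$ whenever $\beta_l>\beta_1$.

\section{Proof of the main results, mixed frequency framework}\label{s:proofs}

\subsection{Proof of Proposition \ref{p:var}}

We use a general variance bound, valid for every $\eps\in(0,1]$. Let $\lambda\ge1$ satisfy $\lambda h_d^2\le1$, and let $\kappa\ge V$. A \emph{$(\lambda,\kappa)$-product at time $s$} is a random variable of one of the following two kinds, in which all times are deterministic.
\begin{itemize}
\item A product $\prod_lf_l(X^l_{u_l})$ with $|u_l-s|\le\lambda h_l^2$ for all $l$. In this case we require $\kappa=1$.
\item Such a product in which one factor is replaced by $f_l(X^l_{u_l})-f_l(X^l_{u_l'})$, where also $|u_l'-s|\le\lambda h_l^2$, and $|u_l-u_l'|\le\kappa h_l^2$.
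\end{itemize}

\begin{lemma}\label{l:var}
Let $S$ be a finite set of times which are at least $\delta>0$ apart. For $s\in S$, let $U_s$ be a $(\lambda,\kappa)$-product at time $s$ and let $w_s\in\R$. Then, uniformly over $\Sigma$,
\[
\Var\Big(\sum_{s\in S}w_sU_s\Big)\le C\,\frac\kappa V\Big(1+\frac{\lambda^{d/2}\tau}\delta\Big)\sum_{s\in S}w_s^2.
\]
\end{lemma}

The lemma is proved in the appendix. We apply it with
\[
\lambda=1\vee\max_{l\text{ slow}}\frac{3J\Delta_l}{h_l^2}\le3J,
\]
which is allowed by \eqref{eq:J}. Put $\bar\tau=\lambda^{d/2}\tau$ and $H_j=\min_{l\in I_j}h_l$. We first check that
\begin{equation}\label{eq:three}
\bar\tau\le D,\qquad\frac{\delta_j^2}{H_j^2}\le D,\qquad J^2\bar\tau\frac{\delta_j}{H_j^2}\le D\qquad(1\le j\le q).
\end{equation}
The first inequality is clear if $\lambda=1$. Otherwise some slow $l$ has $\Delta_l>h_l^2/(3J)$, and \eqref{eq:slow} and \eqref{eq:J} give $D\ge h_l^2/(3J)^2\ge(3J)^{d/2}\tau\ge\bar\tau$. The second inequality is \eqref{eq:slow}. For the third, we use $\delta_j\le H_j\sqrt D$ and \eqref{eq:J}:
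\[
J^2\bar\tau\frac{\delta_j}{H_j^2}\le\frac{(3J)^{2+d/2}\sqrt\tau}{H_j}\sqrt{\tau D}\le D.
\]

Expand each $\hat g_k$ into its $m$ terms. Their coefficients are bounded, and their times lie within $2J\delta_k$ of $s$. Write each difference $g_j(u)-g_j(u')$ as a sum of $|I_j|$ products with one differenced factor. Each term of \eqref{eq:est} then splits into a bounded number of sums to which Lemma \ref{l:var} applies. The condition $\kappa\ge V$ will hold because $\delta_j>\tau\ge V$ for $j\ge1$.

For $A_0$ we have $\kappa=1$, $\delta=\delta_0$ and $\sum w_s^2\le C\delta_0/T$. For $A_j$ we have $\kappa=\delta_j/H_j^2$, $\delta=\delta_j$ and $\sum w_s^2\le C\delta_j/T$. Thus
\[
\Var(A_0)\le C\frac{\delta_0+\bar\tau}{TV},\qquad
\Var(A_j)\le C\frac{\delta_j}{H_j^2}\,\frac{\delta_j+\bar\tau}{TV}.
\]

For $B_j$ we also fix the index $i\le m$ in $\bar G_{j-1}$, and we index the sum by $s'=s-ik\delta_{j-1}$. These are distinct points of $\delta_{j-1}\N$, because $0<ik\delta_{j-1}\le m\delta_j/J<\delta_j$. The groups $I_0,\dots,I_{j-1}$ are read at time $s'$, and every other component $l$ is read within $3J\Delta_l$ of $s'$. So we may take $\kappa=J\delta_j/H_j^2$ and $\delta=\delta_{j-1}$. The squared weights sum to at most $C\delta_j/(TM_j)\le CJ\delta_{j-1}/T$. Hence
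\[
\Var(B_j)\le CJ^2\frac{\delta_j}{H_j^2}\,\frac{\delta_{j-1}+\bar\tau}{TV}.
\]
By \eqref{eq:sep} and \eqref{eq:three}, each of these at most $2d+1$ variances is bounded by $CD/(TV)$. \qed

\subsection{Proof of Proposition \ref{p:bias}}

The following lemma, proved in the appendix, expresses the smoothness in the lag.

\begin{lemma}\label{l:time}
Let $\varphi_0,\dots,\varphi_k$ be bounded measurable functions on $\R^d$, and let $t_1,\dots,t_k\in\R$. The function $F(u)=\E[\varphi_0(X_u)\prod_{i=1}^k\varphi_i(X_{t_i})]$ is $\mathcal C^\infty$ outside $\{t_1,\dots,t_k\}$. If $u$ is at distance at least $r\in(0,1]$ from this set, then, uniformly over $\Sigma$,
\[
|F^{(m)}(u)|\le C_m\,r^{-m}\prod_{i=0}^k\|\varphi_i\|_\infty.
\]
\end{lemma}

Fix $s$ and one of the expressions averaged in $A_j$ or $B_j$. We replace its factors $\hat g_k(s)$ by $g_k(s+J\delta_k)$, one at a time. For a given $k$, expand all the other factors. This gives a linear combination of products, and the absolute values of its coefficients have a bounded sum.

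The nodes of $\hat g_k(s)$ and the point $s+J\delta_k$ lie in $[s+(J-1)\delta_k,\,s+(J+m)\delta_k]$. The groups of index below $k$ are read no later than $s+2J\delta_{k-1}$. Those of index above $k$ are read no earlier than $s+(J-1)\delta_{k+1}$. By \eqref{eq:J} and \eqref{eq:sep}, all these times are at distance at least $J\delta_k/2$ from the interval. By Lemma \ref{l:time} and the error formula for Lagrange interpolation, the replacement changes the expectation by at most
\[
C\delta_k^m(J\delta_k)^{-m}V^{-1}=CJ^{-m}V^{-1}.
\]

In $B_j$ we then replace $\bar G_{j-1}(s)$ by $G_{j-1}(s)$. Let $F(u)$ be the expectation with $G_{j-1}(u)$ in place of this factor. Up to sign, the change is an average of $m$-th order finite differences of $F$ on $(-\infty,s]$, with steps at most $\delta_j/J$. All the other factors are read at time $s+\delta_j$ or later. By Lemma \ref{l:time}, the change is at most $C(\delta_j/J)^m\delta_j^{-m}V^{-1}=CJ^{-m}V^{-1}$.

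Let $E_j=\E[G_j(0)\prod_{k>j}g_k(J\delta_k)]$. By stationarity, after these replacements $A_0$ has mean $E_0$, and $A_j+B_j$ has mean
\[
\E\Big[G_{j-1}(0)\big(g_j(0)-g_j(J\delta_j)\big)\prod_{k>j}g_k(J\delta_k)\Big]=E_j-E_{j-1}.
\]
The sum telescopes to $E_q=\E\prod_lf_l(X_0^l)$. Moreover $J^{-m}\le T^{-\nu}\le\eps^\nu=\eps^2V$ by \eqref{eq:eps}. The result follows from \eqref{eq:kbias}. \qed

\subsection{Proof of Proposition \ref{p:low}}\label{s:prooflow}

We use the method of two hypotheses \cite[Theorem 2.2]{Tsy}. If two elements of $\Sigma$ have invariant densities that differ by at least $c\eps$ at $x$, and the Kullback--Leibler divergence $\KL$ between the laws of the data is at most $C$, then $\mathcal R\ge c'\eps^2$.

\medskip\noindent
\emph{The reference model.} Let $\sigma=(a_{\min}+a_0)/2$. Let $\Phi$ be an even $\mathcal C^\infty$ function, nondecreasing on $[0,\infty)$ and constant on $[-1,1]$, with $\Phi'=1$ on $[2,\infty)$ and $\int e^{-\Phi}=1$. For $R\ge1$ put
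\[
\mu(z)=R^{-1}e^{-\Phi(z/R)},\qquad\pi^\circ=\mu^{\otimes d},\qquad a^\circ=\sigma I,\qquad b^\circ=\frac{\sigma^2}2\nabla\log\pi^\circ.
\]
In the rest of the proof, $X$ has these coefficients. Its components are independent reversible diffusions with invariant density $\mu$. Fix $R$ so large that
\[
|b^\circ|\le b_0/2,\qquad|\partial_ib^\circ|\le b_1/2,\qquad\pi^\circ\in\mathcal H_d(\beta,\mathcal L/2),\qquad Q:=x+[-1,1]^d\subset[-R,R]^d.
\]
Then $\pi^\circ$ is constant on $Q$. If $|y|\ge\tilde\rho_0:=2R\sqrt d$, some coordinate satisfies $|y_l|\ge|y|/\sqrt d\ge2R$. All the terms $y_jb_j^\circ(y)$ are nonpositive, so $\langle y,b^\circ(y)\rangle\le-\tilde C_0|y|$ with $\tilde C_0:=\sigma^2/(2R\sqrt d)$. Hence $(a^\circ,b^\circ)\in\Sigma$ under A3. Moreover, A1 and A2 remain true after any perturbation of the coefficients that is supported in $Q$ and small enough in the $\mathcal C^1$ norm.

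Let $\psi$ be $\mathcal C^\infty$ and supported in $(-1,1)$, with $\psi(0)=1$ and $\int\psi=0$. For $r=(r_1,\dots,r_d)$ with $h_j\le r_j\le1$, set
\[
\phi_r(y)=\prod_{j=1}^d\psi\Big(\frac{y_j-x_j}{r_j}\Big).
\]
We have $\eps r_j^{-\beta_j}\le1$. We can thus fix a constant $\theta>0$ such that, for every convex combination $\phi$ of such functions, $\|\theta\phi\|_\infty\le1/2$ and
\begin{equation}\label{eq:alt}
\check\pi:=\pi^\circ(1+\theta\eps\phi)\in\mathcal H_d(\beta,\mathcal L).
\end{equation}
This is a probability density, and $\check\pi(x)-\pi^\circ(x)=\theta\pi^\circ(x)\eps$. In each of the two situations we construct a diffusion with such an invariant density and with $\KL\le C$.

\medskip\noindent
\emph{Proof of the first point.} This is the lower bound of \cite{AGc}. We give a short proof for the present class. Let $M=1+\lfloor\log_2(h_3/h_2)\rfloor$. For $0\le k<M$, let $r^k$ be the vector $h$ with its first two entries replaced by $2^kh_2$. Take
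\[
\phi=\frac1M\sum_{k<M}\phi_{r^k},\qquad\check a=\sigma I,\qquad\check b=\frac{\sigma^2}2\nabla\log\check\pi.
\]
Then $\|\check b-b^\circ\|_{\mathcal C^1}\le C\eps h_2^{-2}$, which tends to $0$ with $\eps$. So $(\check a,\check b)\in\Sigma$ for $\eps\le\eps_0$.

The gradient of $\phi_{r^k}$ is bounded by $C/(2^kh_2)$, and its support has volume at most $C(2^kh_2)^2V/(h_1h_2)$. Therefore
\[
\|\nabla\phi\|_2^2\le\frac C{M^2}\,\frac V{h_1h_2}\sum_{k,k'<M}2^{-|k-k'|}\le C\frac V\tau.
\]
The initial laws have divergence at most $C\eps^2$. By Girsanov's theorem,
\[
\KL\le C\eps^2\big(1+T\|\nabla\phi\|_2^2\big)\le C\Big(1+\frac T{N\tau}\Big)\le C.
\]

\medskip\noindent
\emph{Proof of the second point.} Take $r=h$ if $l=1$ or $\delta\ge h_1h_2$. Otherwise let $r$ be the vector $h$ with its first entry replaced by $h_2$. Let $\Psi$ be the primitive of $\theta\eps\phi_r$ in the variable $y_l$ which vanishes at $-\infty$. Since $\int\psi=0$, it is supported in the box $\prod_j[x_j-r_j,x_j+r_j]\subset Q$. As $|\partial_l\Psi|\le1/2$, the map
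\[
\Theta(y)=y+\Psi(y)e_l
\]
is a smooth diffeomorphism of $\R^d$. It is the identity outside $Q$, so it maps $Q$ onto $Q$. The second hypothesis is the stationary process $\check X=\Theta^{-1}(X)$. Its marginal density is $(\pi^\circ\circ\Theta)(1+\partial_l\Psi)$, which is \eqref{eq:alt} with $\phi=\phi_r$. By It\^o's formula it solves \eqref{eq:model} with
\[
\check a=\sigma(\nabla\Theta^{-1})\circ\Theta,\qquad
\check b=\Big((\nabla\Theta^{-1})b^\circ+\frac{\sigma^2}2\sum_j\partial_j^2\Theta^{-1}\Big)\circ\Theta,
\]
where $\nabla\Theta^{-1}$ is the Jacobian matrix of $\Theta^{-1}$. Because $\beta_1\ge3$,
\[
\|\Psi\|_{\mathcal C^3}\le C\eps r_lh_1^{-3}\le Ch_d.
\]
So $(\check a,\check b)$ equals $(a^\circ,b^\circ)$ outside $Q$ and is within $Ch_d$ of it in the $\mathcal C^1$ norm. It belongs to $\Sigma$ for $\eps\le\eps_0$.

To bound the divergence we need the next lemma, which is proved in the appendix.

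\begin{lemma}\label{l:hess}
Let $p_t^\circ$ be the transition density of one component of the reference model. For each $t>0$, the function $\log p^\circ_t$ is smooth on $\R^2$ and its gradient has at most linear growth. For all $t>0$ and $z,z',\xi,\xi'\in\R$,
\[
-(\xi\partial_z+\xi'\partial_{z'})^2\log p_t^\circ(z,z')\le C\Big(\xi^2+\xi'^2+\frac{(\xi'-\xi)^2}t\Big).
\]
\end{lemma}

Let $t_1<\dots<t_n$ be the observation times of the $l$-th component. The path $Y$ of the other components is the same for $X$ and $\check X$, and it is independent of $X^l$. Given $Y$, the vector $(X^l_{t_i})_i$ has density
\[
\mathbf p(z)=\mu(z_1)\prod_{i<n}p^\circ_{t_{i+1}-t_i}(z_i,z_{i+1}).
\]
Let $\Psi_i(z_i)$ be the value of $\Psi$ at the point whose $l$-th coordinate is $z_i$ and whose other coordinates are $Y_{t_i}$. We have $\check X^l_{t_i}+\Psi_i(\check X^l_{t_i})=X^l_{t_i}$. Hence, given $Y$, the vector $(\check X^l_{t_i})_i$ has density
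\[
\check{\mathbf p}(z)=\mathbf p(z+\xi)\prod_{i=1}^n\big(1+\Psi_i'(z_i)\big),\qquad\xi_i=\Psi_i(z_i).
\]
We apply Taylor's formula to $\log\mathbf p$, using Lemma \ref{l:hess} and the boundedness of $(\log\mu)''$. We also use $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. This gives
\[
\log\frac{\mathbf p(z)}{\check{\mathbf p}(z)}\le-\sum_i\frac{\partial_{z_i}(\Psi_i\mathbf p)(z)}{\mathbf p(z)}
+C\sum_i\big(\xi_i^2+\Psi_i'(z_i)^2\big)+C\sum_{i<n}\frac{(\xi_{i+1}-\xi_i)^2}{t_{i+1}-t_i}.
\]
The first sum is integrable under $\mathbf p$, and it has mean zero because $\Psi_i$ has compact support. Integrating against $\mathbf p$, and then over $Y$, we obtain
\begin{equation}\label{eq:KL}
\KL\le Cn\big(\|\Psi\|_2^2+\|\partial_l\Psi\|_2^2\big)+C\sum_{i<n}\frac{\E[(\Psi(X_{t_{i+1}})-\Psi(X_{t_i}))^2]}{t_{i+1}-t_i}.
\end{equation}

The process $X$ is reversible, with Dirichlet form $\frac{\sigma^2}2\int|\nabla\cdot|^2\pi^\circ$. By the spectral theorem and the inequality $1-e^{-y}\le1\wedge y$,
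\[
\E\big[(\Psi(X_t)-\Psi(X_0))^2\big]=2\langle\Psi,\Psi-P_t\Psi\rangle_{L^2(\pi^\circ)}\le C\min\big(\|\Psi\|_2^2,\ t\|\nabla\Psi\|_2^2\big).
\]
Put $\omega=\eps^2\prod_jr_j$. Since $r_1$ is the smallest entry of $r$,
\[
\|\partial_l\Psi\|_2^2\le C\omega,\qquad\|\Psi\|_2^2\le C\omega r_l^2,\qquad\|\nabla\Psi\|_2^2\le C\omega r_l^2/r_1^2.
\]
So \eqref{eq:KL} becomes
\[
\KL\le Cn\omega\Big(1+\frac{r_l^2}{\delta\vee r_1^2}\Big).
\]
If $l=1$, this is at most $Cn/N$. If $\delta\ge h_1h_2$, it is at most $C(n/N)(1+h_l^2/\delta)$. In the remaining case $\omega=h_2/(h_1N)$ and $r_1=h_2\le r_l=h_l$, so it is at most $C(n/N)h_l^2/(h_1h_2)$. In all three cases the assumption on $n$ gives $\KL\le C$. \qed

\subsection{Proof of Theorems \ref{th:up} and \ref{th:low} and of Corollary \ref{c:thr}}

Theorem \ref{th:up} follows from Propositions \ref{p:var} and \ref{p:bias} and from \eqref{eq:eps}.

For Theorem \ref{th:low}, take $\eps$ with $ND=T$. The relations \eqref{eq:eps} do not use A4, and they give $\eps\le\eps_0$ for large $T$. If $D=\tau$, the first point of Proposition \ref{p:low} applies. Otherwise $D=\Delta_l(1\wedge\Delta_l/h_l^2)$ for some $l$ with $\Delta_l>0$. The number of observations of $X^l$ is then at most $2T/\Delta_l=2N(1\wedge\Delta_l/h_l^2)$, and the second point applies with $\delta=\Delta_l$. In both cases $\mathcal R\ge c\eps^2=cv_T$.

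For the corollary we use $T=(\eps^*)^{-\nu}\tau^*$, which gives
\[
\frac{v_{T,l}}{v_T^c}=\min\Big\{\Big(\frac{\Delta_l}{\tau^*}\Big)^{\frac2\nu},\ \Big(\frac{\Delta_l^2}{\tau^*(h_l^*)^2}\Big)^{\frac2{\nu+2/\beta_l}}\Big\}.
\]
This ratio is bounded if and only if $\Delta_l=O(\tau^*\vee h_l^*\sqrt{\tau^*})$. \qed

\section{Proof of the main results, irregular sampling}\label{s:proofirr}

The first point of Theorem \ref{th:design} is Proposition \ref{p:low} with $\delta=0$. We prove the second.

\medskip\noindent
\emph{The design.} Let $\bar k=\lceil\log_2N\rceil$, which is at least $2$ for small $\eps$. Let $k_l$ be the smallest integer with $2^{k_l}\ge\bar k^2N\tau/h_l^2$. Since $N\tau\ge\eps^{-2}>1$, we have $k_l\ge1$. For $0\le k\le\bar k$ put $\delta_{l,k}=\tau2^{(k-k_l)_+}$. We observe $X^l$ on
\[
\bigcup_{k=0}^{\bar k}\big(\delta_{l,k}\N\cap[0,2^k\tau)\big).
\]
Each set in the union has at most $2^{k_l}$ points, and the union is contained in $\tau\N\cap[0,2^{\bar k}\tau)$. Hence the design lies in $[0,2N\tau]$, and
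\[
n_l\le\min\big(2N,\ 2(\bar k+1)\bar k^2N\tau/h_l^2\big)\le Cn_l(\eps)\log^4(1/\eps).
\]

\medskip\noindent
\emph{The estimator.} Let $\mathcal B_k$ denote the average over the $2^k$ points $s\in\tau\N\cap[0,2^k\tau)$. Set
\[
\Pi_k(s)=\prod_{l=1}^df_l\big(X^l_{\lfloor s/\delta_{l,k}\rfloor\delta_{l,k}}\big),\qquad
\bar\pi(x)=\mathcal B_{\bar k}[\Pi_{\bar k}]+\sum_{k=0}^{\bar k-1}\mathcal B_k[\Pi_k-\Pi_{k+1}].
\]
Only observed values are used. Each $\Pi_k$ is the integrand of the asynchronous estimator of \cite{AG} for the steps $\delta_{l,k}$.

\medskip\noindent
\emph{The bias.} Since $k_l\ge1$, the number $2^k\tau$ is a multiple of every $\delta_{l,k+1}$. By stationarity, $\E[\Pi_{k+1}(s)]$ has period $2^k\tau$ in $s$. Therefore $\E\,\mathcal B_k[\Pi_{k+1}]=\E\,\mathcal B_{k+1}[\Pi_{k+1}]$. The mean of $\bar\pi(x)$ telescopes to $\E\,\mathcal B_0[\Pi_0]=\E\prod_lf_l(X_0^l)$. By \eqref{eq:kbias}, the bias is at most $C\eps$.

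\medskip\noindent
\emph{The variance.} Put $\kappa_k=2^k/(\bar k^2N)$, which is at most $1$ for $k\le\bar k$. Let $s\in\tau\N$. In $\Pi_k(s)$, the component $l$ is read at time $s$ if $k\le k_l$. Otherwise it is read at most $\delta_{l,k}\le\kappa_kh_l^2$ before $s$. So $\Pi_{\bar k}(s)$ is a $(1,1)$-product at time $s$. The difference $\Pi_k(s)-\Pi_{k+1}(s)$ is a sum of $(1,\kappa_{k+1})$-products, one for each $l$ with $k_l\le k$. If such an $l$ exists, then $\kappa_{k+1}\ge\tau/h_l^2\ge V$. Lemma \ref{l:var} with $\delta=\tau$ gives
\[
\Var\big(\mathcal B_{\bar k}[\Pi_{\bar k}]\big)\le\frac C{2^{\bar k}V}\le C\eps^2,\qquad
\Var\big(\mathcal B_k[\Pi_k-\Pi_{k+1}]\big)\le\frac{C\kappa_{k+1}}{2^kV}\le\frac{C\eps^2}{\bar k^2}.
\]
Adding the standard deviations, we get $\Var(\bar\pi(x))\le C\eps^2$. \qed

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l:var}}

As in \cite{AG}, we use the Gaussian bound at short range and mixing at long range. The additional task is to keep the factor $\kappa$ at all ranges. If $\kappa>1$ we split each difference into its two terms, so we may assume $\kappa\le1$.

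Let $\chi_l=h_l^{-1}1_{[x_l-h_l,x_l+h_l]}$. Since $K$ is Lipschitz and supported in $[-1,1]$,
\begin{equation}\label{eq:env}
|f_l|\le C\chi_l,\qquad|f_l(y)-f_l(y')|\le C\frac{|y-y'|}{h_l}\big(\chi_l(y)+\chi_l(y')\big).
\end{equation}
Let $s\le s'$ be in $S$, and put $t=s'-s$. All the times in $U_s$ lie in $[s-1,s+1]$.

Suppose first that $t\le3$. Let $t_1<\dots<t_k$, with $k\le2d+2$, be the distinct times which appear in $U_s$ and $U_{s'}$. By \eqref{eq:gauss} and the boundedness of $\pi$, the density of $(X_{t_1},\dots,X_{t_k})$ is at most
\[
C\prod_{i<k}\Gamma_{c_0(t_{i+1}-t_i)}(y^{i+1}-y^i).
\]
We apply \eqref{eq:env}. In a differenced factor, $|y-y'|$ is at most a sum of increments $|y^{i+1}-y^i|$ over intervals of length at most $\kappa h_l^2$. Moreover $|z|^j\Gamma_{c_0u}(z)\le Cu^{j/2}\Gamma_{2c_0u}(z)$ for $j=0,1,2$. Each differenced factor therefore contributes $C\sqrt\kappa$. So $\E|U_sU_{s'}|$ is at most $C\kappa$ times a sum of at most four integrals. Each is the integral of a product of functions $\chi_l$, two for each $l$, against $\prod_{i<k}\Gamma_{2c_0(t_{i+1}-t_i)}$.

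These integrals factorise over the coordinates. In the $l$-th coordinate, the two functions $\chi_l$ are read at a time $u$ from $U_s$ and a time $u'$ from $U_{s'}$, so that $|u-u'|\ge t-2\lambda h_l^2$. Let $\zeta$ be a standard normal variable. After integrating out the other variables, the $l$-th factor is
\[
\int\chi_l(y)\,\E\big[\chi_l\big(y+\sqrt{2c_0|u-u'|}\,\zeta\big)\big]dy
\le\frac C{h_l}\Big(1\wedge\frac{h_l}{\sqrt{|u-u'|}}\Big)\le\frac C{h_l}\Big(1\wedge\frac{\sqrt\lambda h_l}{\sqrt t}\Big).
\]
For the last inequality, distinguish $t\le4\lambda h_l^2$ from $t>4\lambda h_l^2$. The same computation for $U_s$ alone gives $\E|U_s|\le C\sqrt\kappa$.

Suppose now that $t>3$. The transition from the last time of $U_s$ to the first time of $U_{s'}$ lasts at least $1$, so its density is bounded. The two remaining integrals are of the type just used for $\E|U_s|$, and hence $\E|U_sU_{s'}|\le C\kappa$. Also $|U_s|\le C/V$. The Markov property and \eqref{eq:mix}, applied between the times $s+1$ and $s'-1$, give $|\Cov(U_s,U_{s'})|\le CV^{-2}e^{-\rho t}$.

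Altogether $|\Cov(U_s,U_{s'})|\le C\Lambda(t)$, with the nonincreasing function
\[
\Lambda(t)=\frac\kappa V\prod_{l=1}^d\Big(1\wedge\frac{\sqrt\lambda h_l}{\sqrt t}\Big)1_{t\le3}+\min\big(\kappa,\,V^{-2}e^{-\rho t}\big).
\]
Splitting the integral at $h_2^2$ and $h_3^2$, we find
\[
\int_0^3\prod_{l=1}^d\Big(1\wedge\frac{h_l}{\sqrt t}\Big)dt\le2h_1h_2+2h_1h_2\log\frac{h_3}{h_2}+2h_1h_2\le4\tau.
\]
Since $\kappa\ge V$, the second term of $\Lambda$ has integral at most $C\kappa(1+\log(1/\eps))$. This is at most $C\kappa\tau/V$, because $\tau/V=1+\log(1/h_2)$ if $d=2$ and $\tau/V\ge1/h_3$ if $d\ge3$. So $\int_0^\infty\Lambda\le C\kappa\lambda^{d/2}\tau/V$, and $\Lambda(0)\le2\kappa/V$. Finally, from $2|w_sw_{s'}|\le w_s^2+w_{s'}^2$ and the separation of $S$,
\[
\Var\Big(\sum_sw_sU_s\Big)\le C\Big(\Lambda(0)+\frac2\delta\int_0^\infty\Lambda\Big)\sum_sw_s^2,
\]
which is the claim. \qed

\subsection{Proof of Lemma \ref{l:time}}

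The first part is a standard argument on differentiable semigroups \cite[Section 2.4]{Paz}. We work on the bounded measurable functions with the supremum norm. Let $\dot P_t$ be the operator with kernel $\partial_tp_t$. By \eqref{eq:gauss}, $\|\dot P_t\|\le C/t$, so $t\mapsto P_t$ is locally Lipschitz in operator norm on $(0,5)$. Differentiating the semigroup identity gives $\dot P_{t+u}=\dot P_tP_u=P_u\dot P_t$. Hence $\dot P$ is norm continuous, and it is the derivative of $P$ in norm. By induction, $P$ is $\mathcal C^\infty$ in norm, with
\[
P_t^{(j)}=(\dot P_{t/j})^j,\qquad\|P_t^{(j)}\|\le(Cj/t)^j.
\]

Let $u_0$ be at distance at least $r$ from all the $t_i$. Let $Z$ be the product of the $\varphi_i(X_{t_i})$ with $t_i<u_0$. Let $g(y)$ be the conditional expectation of the product of those with $t_i>u_0$, given $X_{u_0+r}=y$. For $|u-u_0|<r$, the Markov property gives
\[
F(u)=\E\Big[Z\cdot P_{r+u-u_0}\big(\varphi_0\,P_{r+u_0-u}\,g\big)(X_{u_0-r})\Big].
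\]
Leibniz' rule at $u=u_0$ yields the bound. \qed

\subsection{Proof of Lemma \ref{l:hess}}

We use the representation of Dacunha-Castelle and Florens-Zmirou \cite{DF}, which follows from the formulas of Girsanov and It\^o. Let $\mathbb B$ be a standard Brownian bridge, and let $g=\frac{\sigma^2}2(\sqrt\mu)''/\sqrt\mu$. Then
\[
p_t^\circ(z,z')=\Gamma_{\sigma^2t}(z'-z)\sqrt{\frac{\mu(z')}{\mu(z)}}\;
\E\exp\Big(-t\int_0^1g\big((1-u)z+uz'+\sigma\sqrt t\,\mathbb B_u\big)du\Big),
\]
where $\Gamma$ is now one-dimensional. The functions $g$ and $(\log\mu)'$ are bounded, together with all their derivatives. This proves the smoothness and the growth of the gradient. For $t\le2$, the logarithms of the last two factors have uniformly bounded second derivatives. The Gaussian factor contributes $(\xi'-\xi)^2/(\sigma^2t)$, so the inequality holds for $t\le2$.

For $t>2$ we write
\[
p_t^\circ(z,z')=\iint p_1^\circ(z,y)\,p_{t-2}^\circ(y,y')\,p_1^\circ(y',z')\,dy\,dy'.
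\]
By the case $t=1$, there is a constant $C$ such that $e^{C(z^2+z'^2)}p_1^\circ(z,y)p_1^\circ(y',z')$ is log-convex in $(z,z')$ for all $y,y'$. By H\"older's inequality, a mixture of log-convex functions is log-convex. So $\log p_t^\circ(z,z')+C(z^2+z'^2)$ is convex, which gives the inequality for $t>2$. \qed

\end{document}
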